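# Escaping Saddle Points without a Potential: Dimension-Free Bounds and Critical Consensus Times for Monotone Agent-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenebeck and Yu showed that an agent-based model approaches an attracting fixed point of its mean-field approximation in $O(n\log n)$ steps, provided that the approximation has bounded dimension, admits a potential function, and has only hyperbolic fixed points. We study monotone models without any of these three hypotheses.

On every directed network of polynomial degree whose random walk mixes in a bounded number of steps, $n$ heterogeneous agents reach an $\epsilon$-stable state of the $n$-dimensional mean-field equation in $O(n\log n/\epsilon)$ steps from any start. This is optimal in both $n$ and $\epsilon$. It follows that one static quantity $\mu$ of the network and update rule places the worst-case consensus time between $\Omega(n/\sqrt\mu)$ and $O(n\log n/\mu)$, down to polynomially small $\mu$.

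For analytic consensus rules on block models with any number of communities, we determine the order of the consensus time at every parameter value. It is $\Theta(n\log n)$, or $\Theta(n^{2m/(m+1)})$ for an integer $m\ge2$, or $\exp(\Theta(n))$, and the fixed points decide which. In particular, best-of-three on two communities takes $\Theta(n^{3/2})$ steps at its phase transition.

## 1 Introduction

Consider $n$ agents, each red ($X_i=1$) or blue ($X_i=0$). Agent $i$ watches a weighted fraction $U_i=\sum_jW_{ij}X_j$ of red agents, called its *field*. In each step a uniformly random agent $i$ redraws its opinion:
$$X_i\leftarrow \mathrm{Bernoulli}\big(f_i(U_i)\big).\tag{SP}$$
The model is *monotone* if every $f_i$ is increasing. Majority-like opinion dynamics, logit dynamics in coordination games, and ferromagnetic Glauber dynamics are examples. Writing $f(u)=(f_i(u_i))_i$, the mean-field approximation of the fields is
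$$\dot u=F(u):=Wf(u)-u.\tag{ODE}$$

Can the convergence time of (SP) be read from the fixed points of (ODE)? Schoenebeck and Yu [15] obtain the answer $O(n\log n)$ when the system has bounded dimension, is gradient-like, and has only hyperbolic fixed points. For two equal communities they deduce a dichotomy between $O(n\log n)$ and exponential consensus time, away from at most three parameter values.

Each hypothesis excludes something natural. A general network has no reduction to bounded dimension, and [15] leaves the dimension-free case open. A directed network need not have a potential, since (ODE) can have periodic orbits. Hyperbolicity fails at the transition between fast and slow consensus.

**Our results** Call $u$ *$\epsilon$-stable* if $\|F(u)\|_\infty\le\epsilon$ and every eigenvalue of $\nabla F(u)$ has real part at most $\epsilon$. Our main theorem (Theorem 4.2) says that on a rapidly mixing network a monotone model reaches such a point in $O(n\log n/\epsilon)$ steps. The constant depends only on mixing and smoothness bounds, although (ODE) has dimension $n$. Nothing is assumed about the phase portrait.

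In place of a potential we use the sensitivity of the trajectory to small perturbations. A path that avoids $\epsilon$-stable points must amplify positive perturbations exponentially. But a monotone random process cannot amplify them much, because a very small bias toward red is statistically undetectable.

We give three applications.

**Evolutionary game theory:** Logit dynamics finds an approximately stable logit equilibrium in heterogeneous coordination games on directed networks, which need not be potential games (Corollary 5.1).

**Opinion formation on general networks:** Let $\mu$ be the least $\epsilon$ for which some point away from consensus is $\epsilon$-stable. The worst-case consensus time is $n\,\mathrm{polylog}(n)$ if and only if $1/\mu$ is at most polylogarithmic (Theorem 6.2).

**Opinion formation with communities:** For block models with any number of communities, of unequal sizes and with asymmetric influence, the possible orders of the consensus time are
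$$n\log n,\qquad n^{4/3},\ n^{3/2},\ n^{8/5},\ \dots,\ n^{2m/(m+1)},\ \dots,\qquad e^{\Theta(n)}.$$
All of them occur, and a local computation at the fixed points identifies the right one (Theorem 7.3).

## 2 Related Work

**Mean-field and stochastic processes:** The approximation of (SP) over $O(n)$ steps is classical [3]. Our starting point is [15], which also treats non-monotone drifts. Those are outside the scope of this paper.

**Monotone dynamical systems:** Hirsch [8] proved that almost every bounded trajectory of an irreducible cooperative system approaches the set of fixed points. The remaining trajectories can be arbitrarily complicated [18]. Benaïm and Hirsch [2] showed that constant step size processes with cooperative drift concentrate on stable equilibria in the limit of long time and small step, and Benaïm and Faure [1] treat decreasing steps. These results are asymptotic and in fixed dimension. Theorem 4.2 is a finite-time, dimension-free counterpart.

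Its proof builds on two known ideas. Positive solutions of a cooperative linear equation dominate sign-changing ones, which is called exponential separation [13]. Coupling a random system with a copy that is close in total variation is Chatterjee's method for anti-concentration [4]. In the monotone setting this is related to the $O(\sqrt n)$ bound on the total influence of a monotone Boolean function.

**Opinion formation:** Node dynamics on dense Erdős–Rényi graphs were analyzed in [14]. For synchronous updates, Shimizu and Shiraga found the thresholds of best-of-two and best-of-three on two-community stochastic block models [16]. They also proved worst-case logarithmic bounds on expanders with second eigenvalue $O(n^{-1/4})$ [17]. Both works reduce to one or two dimensions, and the threshold itself is not covered. Mossel [12] classifies consensus times for monotone Boolean sampling rules in a single population. His exponents $2-1/m$ come from degeneracy at the consensus states, a case we exclude. Ours come from interior fixed points.

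**Critical slowdown:** Exit times from degenerate fixed points are well understood in one dimension [7]. The orders $n^{3/2}$ and $n^{4/3}$ are known for critical mixing in reversible mean-field spin systems [11, 5, 20]. Theorem 7.3 shows that these one-dimensional bottlenecks are the only source of polynomial delay, in any number of communities and without reversibility.

**Stochastic gradient descent:** Our notion of stability is modelled on approximate second-order stationarity [6, 10]. The nearly dimension-free analysis of Jin et al. [10] also compares two nearby trajectories, but it measures progress by the objective function.

## 3 Preliminaries

### 3.1 Networks and node dynamics

**Definition 3.1.** Let $K\ge3$ be an integer. A row-stochastic $n\times n$ matrix $W$ is a ***$K$-mixing network*** if for all $i,j$
$$W_{ij}\le n^{-1/K},\qquad (W^K)_{ij}\le \frac Kn,\qquad \sum_{m=1}^K (W^m)_{ij}\ge\frac1{Kn}.$$

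The condition weakens as $K$ grows. It holds for connected block models. It also holds for undirected graphs with comparable degrees whose nontrivial eigenvalues are $O(n^{-\delta})$ in absolute value, such as random graphs of degree $n^{2\delta}$. Multiplying the weights by arbitrary factors in a fixed compact subset of $(0,\infty)$ and renormalizing only changes $K$. Thus the class contains directed networks with no symmetry and with pronounced communities.

**Definition 3.2.** An update function $f_i\in\mathcal C^2([0,1])$ is ***$K$-regular*** if $1/K\le f_i\le1-1/K$, $\ 1/K\le f_i'\le K$, and $|f_i''|\le K$.

We run (SP) in continuous time. Each agent has a rate-one Poisson clock. When the clock of $i$ rings, $i$ becomes red if a fresh uniform variable is below $f_i(U_i)$, and blue otherwise. The expected number of steps to hit a set is $n$ times the expected time. Sharing the clocks and uniform variables gives the *monotone coupling*, which preserves the order between configurations.

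### 3.2 Stability

Let $A(u)=W\operatorname{diag}(f_j'(u_j))$, so that $\nabla F=A-I$, and let $\rho(u)$ be the spectral radius of $A(u)$. By the Perron–Frobenius theorem, $\rho(u)-1$ is the largest real part of an eigenvalue of $\nabla F(u)$.

**Definition 3.3.** A point $u\in[0,1]^n$ is ***$\epsilon$-stable*** if $\|F(u)\|\le\epsilon$ and $\rho(u)\le1+\epsilon$.

A Lipschitz path $u(t)$ in $[0,1]^n$ is a ***$\delta$-pseudo-orbit*** if $\|\dot u-F(u)\|\le\delta$ almost everywhere. Its ***sensitivity*** is $G(t)=\|v(t)\|$, where
$$\dot v=\big(A(u(t))-I\big)v,\qquad v(0)=\mathbf 1.\tag{1}$$

### 3.3 Notations

We write $\|\cdot\|$ for the $\infty$-norm and its operator norm, $\langle y\rangle$ for the average of the coordinates of $y$, and $\operatorname{osc}y=\max y-\min y$. Inequalities and quotients of vectors and matrices are entrywise, and $y<y'$ is strict in every entry. Positive constants $c,C$ may change from line to line. They depend only on $K$ in Section 4, also on $f$ in Section 6, and also on the block model in Section 7. Throughout, $n$ is large in terms of these constants.

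## 4 Main results

### 4.1 Short term behavior

Define the smoothed process by $\dot x=f(U(t))-x$ with $x(0)=X(0)$, and put $u=Wx$.

**Lemma 4.1** (Tracking)**.** *For any update functions, any probability vector $\omega$ with entries at most $w$, and any $0<\delta\le1\le T$,*
$$\Pr\Big[\sup_{t\le T}|\omega\cdot(X(t)-x(t))|>\delta\Big]\le4T\exp(-c\delta^2/w).$$

Fix $a=1/(10K)$ and $\xi=n^{-a}$, and let $\mathcal E(T)$ be the event that $\|U-u\|\le\xi$ on $[0,T]$. For $T\le n$, applying the lemma to the rows of $W$ gives $\Pr[\mathcal E(T)]\ge1-e^{-n^c}$. On this event $u$ is a $K\xi$-pseudo-orbit.

### 4.2 Reaching stable points

**Theorem 4.2** (Dimension-free convergence)**.** *For every $K$ there are $b,C>0$ with the following property. Let $W$ be $K$-mixing, let $f_1,\dots,f_n$ be $K$-regular, and let $n^{-b}\le\epsilon\le1$. From every initial configuration,*
$$\Pr\big[U(t)\text{ is }\epsilon\text{-stable for some }t\le C\epsilon^{-1}\log n\big]\ge1-n^{-b}.$$
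*In particular, the expected number of steps to reach an $\epsilon$-stable field is $O(n\log n/\epsilon)$.*

The proof has two parts, which give opposite bounds on the sensitivity. Both lemmas are proved in Appendix B.

**Lemma 4.3** (Unstable paths are sensitive)**.** *There is $C_1\ge2$ such that the following holds for $n^{-a/4}\le\epsilon\le1$ and $T=C_1\epsilon^{-1}\log n$. If a $K\xi$-pseudo-orbit on $[0,T]$ contains no $\epsilon$-stable point, then $G(t)>nG(s)$ for some $T/2\le s\le t\le T$.*

The velocity $F(u(t))$ almost solves the linear equation in (1), so it can be compared with $v$. If the velocity is small, then $\rho>1+\epsilon$ and $v$ grows. If it is large and nearly parallel to $v$, all fields move in one direction, which cannot last long. If it is large and not parallel to $v$, exponential separation forces $v$ to have grown recently.

**Lemma 4.4** (Random paths are not sensitive)**.** *There is $b_0>0$ such that for $\log n\le T\le n^{b_0}$, with probability at least $1-n^{-b_0}$, the event $\mathcal E(T)$ holds and the sensitivity of $u$ satisfies $G(t)\le nG(s)$ for all $\log n\le s\le t\le T$.*

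Here we add a bias $n^{-3/4}$ to every update. The biased process dominates the original and has almost the same law, so the two remain close. Their difference nevertheless grows essentially as fast as $v$.

*Proof of Theorem 4.2.* Take $b=\min\{b_0/2,a/5\}$ and $T=2C_1\epsilon^{-1}\log n\le n^{b_0}$. On the event of Lemma 4.4 the conclusion of Lemma 4.3 fails, so $u(t)$ is $\epsilon/2$-stable for some $t\le T$. Now $\|U(t)-u(t)\|\le\xi=o(\epsilon)$, and both $F$ and $\rho$ are $C$-Lipschitz (Lemma A.2(c)). Hence $U(t)$ is $\epsilon$-stable. Restarting after each failure bounds the expectation. □

**Remark 4.5** (Optimality)**.** Let $W_{ij}=1/n$, and let every $f_i(s)$ equal $\frac12+(1+2\epsilon)(s-\frac12)$ on $[0.4,0.6]$. This function has a $K$-regular extension with $K$ absolute. All fields equal the red fraction $s$, and no $s\in[0.4,0.6]$ is $\epsilon$-stable. In this interval $V=(s-\frac12)^2$ has drift at most $4\epsilon V+1/n$. From a balanced start, the process stopped on exit has $\mathbb EV(t)\le e^{4\epsilon t}(1+t)/n$. This is $o(1)$ at $t=(\log n)/(8\epsilon)$, so $\Omega(n\log n/\epsilon)$ steps are needed.

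## 5 Warm-up Application: Coordination without a potential

Suppose agent $i$ earns $r_iU_i$ from red and $r_i'(1-U_i)$ from blue. Logit choice with noise level $\eta_i$ is (SP) with
$$f_i(s)=\Big(1+\exp\big((r_i'(1-s)-r_is)/\eta_i\big)\Big)^{-1}.$$
A logit equilibrium is a mixed profile $y$ with $y=f(Wy)$.

**Corollary 5.1.** *Let $W$ be $K$-mixing and let all $r_i,r_i',\eta_i$ lie in $[1/K,K]$. For $n^{-c}\le\epsilon\le1$, after $O(n\log n/\epsilon)$ expected steps the profile $y=f(U)$ satisfies $\|y-f(Wy)\|\le\epsilon$ and $\rho(U)\le1+\epsilon$.*

*Proof.* The $f_i$ are $K'$-regular for some $K'\ge K$ depending only on $K$, and $\|y-f(Wy)\|\le K'\|F(U)\|$. Apply Theorem 4.2 with $\epsilon/K'$. □

## 6 Consensus on General Networks

### 6.1 Model: consensus rules and the margin

From now on all agents use the same rule.

**Definition 6.1.** A ***consensus rule*** is a function $f\in\mathcal C^2([0,1])$ with $f(0)=0$, $f(1)=1$, $f'>0$ on $(0,1)$, and $f'(0),f'(1)<1$.

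This includes the smooth majority-like functions of [15], and requires neither symmetry nor an S shape. As in [15], $\mathrm{ME}(W,f)$ is the maximum over initial configurations of the expected number of steps to consensus.

Fix $\theta\in(0,1/4)$ and $\beta<1$ with $f'\le\beta$ on $[0,2\theta]\cup[1-2\theta,1]$. Call $u\in[0,1]^n$ ***divided*** if $\max u\ge\theta$ and $\min u\le1-\theta$. The ***margin*** is
$$\mu=\min_{u\text{ divided}}\ \max\{\|F(u)\|,\ \rho(u)-1\}.$$
Its definition involves no trajectories of (SP) or (ODE).

### 6.2 Main result: general networks

**Theorem 6.2.** *Let $f$ be a consensus rule and let $W$ be $K$-mixing. There are $b,c,C>0$, depending only on $K$ and $f$, such that:*

1. *If $\mu\ge n^{-b}$, then $\mathrm{ME}(W,f)\le Cn\log n/\mu$.*
2. *Always, $\mathrm{ME}(W,f)\ge cn\big(\log n+(\mu+n^{-b})^{-1/2}\big)$.*
3. *For fixed $\delta>0$, if $F$ has a divided zero with $\rho\le1-\delta$, then $\mathrm{ME}(W,f)\ge\exp(c_\delta/\max_{ij}W_{ij})$, where $c_\delta>0$ also depends on $\delta$.*

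A consensus rule is not regular near $0$ and $1$. Two lemmas handle this. They are proved in Appendix C, together with parts 2 and 3. We enlarge $K$ so that $f'\le K$.

**Lemma 6.3** (Absorption)**.** *If $\max U(0)<\theta$, blue consensus is reached by time $C\log n$ with probability $1-o(1)$. The same holds for red consensus if $\min U(0)>1-\theta$.*

**Lemma 6.4** (Divided paths are interior)**.** *There are constants $t_1,\theta_1,\delta_1>0$ such that every $\delta_1$-pseudo-orbit with $\max u\ge\theta/2$ and $\min u\le1-\theta/2$ throughout lies in $[2\theta_1,1-2\theta_1]^n$ from time $t_1$ on.*

**Proposition 6.5.** *For $n^{-c}\le\epsilon\le1$ and any start, with probability $1-o(1)$ there is a time $t\le C\epsilon^{-1}\log n$ at which $U(t)$ is $\epsilon$-stable or not divided.*

*Proof.* Choose a $K'$-regular $\tilde f$, with $K'\ge K$, that agrees with $f$ on $[\theta_1,1-\theta_1]$. At time $t_1$ start a copy of the process with rule $\tilde f$, using the same clocks and uniform variables. Let $T=C\epsilon^{-1}\log n$. If $\mathcal E(T)$ holds and $U$ stays divided, then Lemma 6.4 keeps $U$ in $[\theta_1,1-\theta_1]^n$ during $[t_1,T]$. There the two processes coincide, and so do their notions of stability. Apply Theorem 4.2 to the copy. □

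*Proof of Theorem 6.2, part 1.* No divided point is $\epsilon$-stable for $\epsilon=\min\{\mu/2,1\}$, and $\mu\le K$. By Proposition 6.5 and Lemma 6.3, from any start consensus is reached by time $C\log n/\mu$ with probability $1-o(1)$. Restart on failure. □

## 7 All Consensus Times in Community Networks

### 7.1 Model: block models and their fixed points

**Definition 7.1.** Fix an irreducible row-stochastic $d\times d$ matrix $P$ and a constant $\alpha>0$. A ***block model*** has communities of sizes $n_1,\dots,n_d\ge\alpha n$, with $W_{ij}=P_{kl}/n_l$ when $i$ is in community $k$ and $j$ is in community $l$.

Let $f$ be a consensus rule that is real-analytic on $(0,1)$. The red fractions $\bar X\in[0,1]^d$ of the communities form a Markov chain with drift
$$H(x)=f(Px)-x.$$
The field in community $k$ is $(Px)_k$. Its value of $\rho$, now written $\rho(x)$, is the spectral radius of $\nabla H(x)+I=\operatorname{diag}(f'(Px))P$. A zero $z\notin\{\mathbf0,\mathbf1\}$ of $H$ is a *mixed* fixed point. By irreducibility it lies in $(0,1)^d$. Call it ***neutral*** if $\rho(z)=1$.

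Let $z$ be neutral, with right and left Perron vectors $\phi,\ell>0$ normalized by $\ell\cdot\phi=1$. The Perron root is simple, so the implicit function theorem gives a unique analytic curve $\gamma$ and function $g$ near $s=0$ with
$$\gamma(0)=z,\qquad \ell\cdot(\gamma(s)-z)=s,\qquad H(\gamma(s))=g(s)\phi .\tag{2}$$
Here $\gamma'(0)=\phi$ and $g(0)=g'(0)=0$, and every fixed point near $z$ lies on $\gamma$.

**Lemma 7.2.** *There are finitely many neutral fixed points. At each, $g(s)=g_ms^m+O(s^{m+1})$ for some $m\ge2$ and $g_m\ne0$.*

We call $m$ the ***order*** of $z$. A mixed fixed point is a ***trap*** if $\rho(z)<1$, or if it is neutral with $m$ odd and $g_m<0$.

### 7.2 Questions and Results

Theorem 6.2 does not give the order of the consensus time when a neutral point makes $\mu=0$. Moreover, fixed points are not the only recurrent behavior. On a directed cycle of $d\ge5$ communities with a symmetric rule, the balanced state has eigenvalues $f'(\frac12)e^{2\pi\mathrm i j/d}-1$, and a Hopf bifurcation produces periodic orbits. Can such behavior create other time scales? It cannot.

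**Theorem 7.3** (Classification)**.** *For every block model and every analytic consensus rule, exactly one of the following holds.*

1. *There is a trap, and $\mathrm{ME}=\exp(\Theta(n))$.*
2. *There is no trap and no neutral fixed point, and $\mathrm{ME}=\Theta(n\log n)$.*
3. *There is no trap, the largest order of a neutral fixed point is $m$, and $\mathrm{ME}=\Theta(n^{2m/(m+1)})$.*

Every $m\ge2$ occurs. Take $d=1$ and $f(s)=s+\lambda s(1-s)(s-\frac13)^m(s-\frac23)^j$, where $\lambda>0$ is small and $j\in\{0,1\}$ makes $m+j$ odd.

**Corollary 7.4** (Best-of-three)**.** *Let $f(s)=3s^2-2s^3$. Take two communities with $P_{11}=P_{22}=p$ and $P_{12}=P_{21}=q$, and let $\Delta=p-q\in(0,1)$. Then $\mathrm{ME}$ is $\Theta(n\log n)$ for $\Delta<3/4$, $\ \Theta(n^{3/2})$ for $\Delta=3/4$, and $\exp(\Theta(n))$ for $\Delta>3/4$.*

*Proof.* In the coordinates $y_1=x_1+x_2-1$ and $y_2=x_1-x_2$, also used in [16] where this threshold was found, the flow is
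$$\dot y_1=\tfrac{y_1}2(1-y_1^2-3\Delta^2y_2^2),\qquad \dot y_2=\tfrac{y_2}2(3\Delta-2-\Delta^3y_2^2-3\Delta y_1^2).$$
The origin has $\rho=3/2$. Every other mixed fixed point lies on the curve $\Delta^2y_2^2=3-2/\Delta-3y_1^2$, along which $\dot y_2=0$ and $\dot y_1=(3/\Delta-4)y_1+4y_1^3$. For $\Delta>2/3$ this gives two fixed points with $y_1=0$ and $\rho=3/\Delta-3$, and there are no others when $\Delta\le3/4$. At $\Delta=3/4$ these two are neutral with $\phi\parallel(1,1)$. The curve is then the one in (2), so $m=3$ and $g_3>0$. □

### 7.3 Proof of Theorem 7.3

Call a neutral point *rising* if $g(s)>0$ for small $s>0$, and *falling* if $g(s)<0$ for small $s<0$. A neutral point that is not a trap is exactly one of these if its order is even, and both if its order is odd. The next lemma and Lemma 7.2 are proved in Appendix D.

**Lemma 7.5** (Passing a neutral point)**.** *Let $z$ be neutral of order $m$ and not a trap, and put $\tau=n^{(m-1)/(m+1)}$.*

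*(a) For each small $\delta>0$, from every state close enough to $z$, the following happens by time $C\tau$ with probability at least $c$. The chain reaches $\{x\ge\gamma(\delta)\}$ if $z$ is only rising, $\{x\le\gamma(-\delta)\}$ if $z$ is only falling, and their union if $z$ is both.*

*(b) From the state nearest to $z$, with probability at least $1/2$ there is no consensus by time $c\tau$.*

We use two standard facts about cooperative equations [19, Chapter 3]. The flow of $H$ preserves order. The trajectory from $y$ is nondecreasing if $H(y)\ge0$, and nonincreasing if $H(y)\le0$.

*Proof of Theorem 7.3.* Let $\bar x$ be the vector of community averages of the smoothed process. By Lemma 4.1, for fixed $\delta>0$, with probability $1-o(1)$ we have
$$\|\bar X-\bar x\|\le\delta\quad\text{and}\quad\|\dot{\bar x}-H(\bar x)\|\le C\delta\qquad\text{up to time }e^{c\delta^2n}.\tag{3}$$

*Case 1.* Near a trap $z$ there are $y<z<y'$ with $H(y)>0>H(y')$. Take them on the line through $z$ in the Perron direction if $\rho(z)<1$, and on $\gamma$ otherwise. By monotonicity $H$ points strictly inward on every face of the box $[y,y']$. For small $\delta$, a path $\bar x$ satisfying (3) cannot leave this box. Hence $\mathrm{ME}\ge e^{cn}$.

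For the upper bound, Lemma 6.4 shows that with probability $1-o(1)$, either the field is not divided at some time up to $t_1$, or $U(t_1)\ge\theta_1\mathbf1$. In the first case Lemma 6.3 applies. In the second, with probability at least $(f(\theta_1)/e)^n$ every agent updates exactly once in the next unit of time and chooses red. Restarting gives $\mathrm{ME}\le e^{Cn}$.

*Cases 2 and 3.* The lower bounds are Theorem 6.2(2) and Lemma 7.5(b). Let $\tau=\log n$ in case 2 and $\tau=n^{(m-1)/(m+1)}$ in case 3.

Call $x\in[0,1]^d$ *good* if there are $c,C>0$ and a neighborhood of $x$ such that, for all large $n$ and from every state in that neighborhood, consensus is reached by time $C\tau$ with probability at least $c$. Define *red-good* in the same way using red consensus. We have three observations.

- The point $\mathbf1$ is red-good, by Lemma 6.3.
- If the trajectory from $x$ converges to a good (red-good) point, then $x$ is good (red-good), by (3) and Gronwall's inequality.
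- If $x$ is red-good, the same bound holds from all states above $x$, by the monotone coupling.

We claim that for each rising point $z$, the point $\gamma(\delta)$ is red-good for small $\delta>0$, and that $z$ itself is red-good if its order is even. Treat the finitely many rising points in decreasing order of $\langle z\rangle$.

Since $H(\gamma(\delta))>0$, the trajectory from $\gamma(\delta)$ increases to a fixed point $z'>\gamma(\delta)>z$. Suppose $z'\ne\mathbf1$. There is no $y$ with $\gamma(\delta)\le y<z'$ and $H(y)<0$, since the trajectory would stay below $y$. Therefore $\rho(z')\le1$ and $z'$ is not falling. As $z'$ is not a trap, it is rising of even order, and it is red-good by induction. So $z'$ is red-good in all cases, and hence so is $\gamma(\delta)$. Lemma 7.5(a) gives the rest of the claim.

Exchanging the colors gives the same claim for falling points. By Lemma 7.5(a), every neutral point is therefore good.

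Let $E$ be the compact, possibly empty, set of $x$ with $Px=Pz$ for some neutral $z$. The trajectory from such an $x$ is $z+e^{-t}(x-z)$, so $x$ is good. By compactness, one pair $c,C$ works on a neighborhood $N$ of $E$.

If $x$ has a divided $0$-stable field, then $z=f(Px)$ is a mixed fixed point with $Pz=Px$ and $\rho(z)\le1$. There are no traps, so $z$ is neutral and $x\in E$. By compactness again, there is a constant $\epsilon>0$ such that every $x$ with a divided $\epsilon$-stable field lies in $N$. By Proposition 6.5 and Lemma 6.3, from any start consensus is reached by time $C\tau$ with probability at least $c$. Restarting gives $\mathrm{ME}=O(n\tau)$. □

## 8 Discussion

Compared with [15], Theorem 4.2 allows dimension $n$ and makes no assumption on the phase portrait, and Theorem 7.3 excludes no parameter values. The results have the following limits.

1. Monotonicity is essential to the proof. We do not obtain a dimension-free theorem for general stochastic gradient descent.
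2. Definition 3.1 forces polynomial degree, and we have not optimized the dependence on $K$.
3. Theorem 6.2 leaves a quadratic gap in $\mu$, and gives no upper bound when $\mu<n^{-b}$.
4. Theorem 7.3 concerns weighted block models, as in [15]. We do not claim the critical exponents for random graphs sampled from them.

## A Basic Estimates

### A.1 Martingales

Let $M$ be a compensated jump martingale with bounded jump rates, $M_0=0$, jumps of size at most $J$, and predictable quadratic variation $V$. For $0<\lambda\le1/J$, the process $\exp(\lambda M-\lambda^2V)$ is a supermartingale, because $e^y\le1+y+y^2$ for $|y|\le1$. Hence
$$\Pr[\exists t:\ M_t\ge\lambda V_t+r]\le e^{-\lambda r}.\tag{4}$$

### A.2 Positive linear equations

**Lemma A.1** (Smoothing)**.** *Let $\nu=1-1/(2K)$ and $\zeta\ge0$. If $z\ge0$ and $\dot z\le KWz-z+\zeta\mathbf1$, then*
$$\|z(t)\|\le C\Big(e^{-\nu t}\|z(0)\|+\zeta+\int_0^te^{-\nu(t-s)}\langle z(s)\rangle\,ds\Big).$$

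*Proof.* We have $z(t)\le(e^{-t}\|z(0)\|+\zeta)\mathbf1+\int_0^te^{-(t-s)}KWz(s)\,ds$. Iterating this inequality gives
$$z(t)\le\sum_{m<K}K^m\Big(\frac{t^me^{-t}}{m!}\|z(0)\|+\zeta\Big)\mathbf1+K^K\int_0^t\frac{(t-s)^{K-1}}{(K-1)!}e^{-(t-s)}W^Kz(s)\,ds.$$
Now use $W^Kz\le K\langle z\rangle\mathbf1$. □

**Lemma A.2** (Harnack bounds)**.** *Let $A(t)$ be continuous with $W/K\le A(t)\le KW$. Let $\Phi(t,s)$ be the propagator of $\dot v=(A-I)v$, and put $v(t)=\Phi(t,0)\mathbf1$ and $G=\|v\|$.*

*(a) Every entry of $\Phi(s+1,s)$ is at least $c/n$.*

*(b) We have $v(t)\ge cG(t)\mathbf1$. For $s\le t$, we have $ce^{-(1-1/K)(t-s)}\le G(t)/G(s)\le e^{K(t-s)}$.*

*(c) Let $A,A'$ be constant matrices in the same range, with Perron roots $\rho,\rho'$ and right Perron vectors $\phi,\phi'$ of norm one. Then $\phi\ge c\mathbf1$ and $|\rho-\rho'|+\|\phi-\phi'\|\le C\|A-A'\|$.*

*Proof.* The matrix $e^{t-s}\Phi(t,s)$ lies between $\exp((t-s)W/K)$ and $\exp((t-s)KW)$. This gives (a) and the upper bound in (b). With $m(t)=\min v(t)$, it also gives
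$$m(t)\ge e^{-(1-1/K)(t-s)}m(s).$$
By (a), $\langle v(s)\rangle\le Cm(s+1)$. For $t\ge1$, Lemma A.1 and $\nu>1-1/K$ now yield
$$G(t)\le e^KG(t-1)\le Ce^{-\nu t}+C\int_0^{t-1}e^{-\nu(t-1-s)}m(s+1)\,ds\le Cm(t).$$
The bound $G\le Cm$ is immediate for $t\le1$, and (b) follows.

For (c), note that $\rho\in[1/K,K]$. From $\rho^K\phi=A^K\phi\le C\langle\phi\rangle\mathbf1$ we get $\langle\phi\rangle\ge c$. Then $\phi=e^{A-\rho I}\phi\ge c\mathbf1$ by (a).

Put $\eta=\|A-A'\|$. Entrywise, $A'\phi=(\rho+O(\eta))\phi$, so $|\rho-\rho'|\le C\eta$. The matrix $\Pi=\operatorname{diag}(\phi)^{-1}e^{A-\rho I}\operatorname{diag}(\phi)$ is stochastic with entries at least $c/n$, so it contracts oscillations by the factor $1-c$. The vector $q=\phi'/\phi$ satisfies $q=\Pi q+O(\eta)$, and hence $\operatorname{osc}q\le C\eta$. Finally $\min q\le1\le\max q$ by the normalization. □

## B Proofs for Section 4

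*Proof of Lemma 4.1.* The process $N=\omega\cdot(X-x)$ satisfies $dN=-N\,dt+dM$, where $M$ has jumps at most $w$ and variance rate at most $\sum_j\omega_j^2\le w$. On $[k,k+1]$,
$$N(t)=e^{-(t-k)}\big(N(k)+M_k(t)\big),\qquad M_k(t)=\int_k^te^{s-k}\,dM_s.$$
Apply (4) to $\pm M_k$ with $\lambda=\delta/(4e^2w)$ and $r=\delta/4$. Except with the stated probability, $|M_k|\le\delta/2$ for every integer $k<T$. Induction then gives $|N(k)|\le\delta/2$ and $|N(t)|\le\delta$. □

*Proof of Lemma 4.3.* Write $A(t)=A(u(t))$, $w(t)=F(u(t))$ and $q=w/v$. Then $\dot w=(A-I)\dot u=(A-I)w+O(\xi)$. The matrices $\Pi(t,s)=\operatorname{diag}(v(t))^{-1}\Phi(t,s)\operatorname{diag}(v(s))$ are stochastic, and
$$q(t)=\Pi(t,s)q(s)+\int_s^t\Pi(t,r)e(r)\,dr,\qquad\|e(r)\|\le C\xi/G(r).\tag{5}$$
By Lemma A.2 the entries of $\Pi(s+1,s)$ are at least $c/n$. So there is a constant $\kappa>0$ with
$$\operatorname{osc}(\Pi(t,s)y)\le Ce^{-\kappa(t-s)}\|y\|\quad\text{for all }y.\tag{6}$$
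Call $t$ *slow* if $\|w(t)\|<c_1\epsilon$, and *fast* otherwise. The constant $c_1\le1$ is chosen in Step 1. Note that $\xi/\epsilon^2\to0$.

**Step 1: if all times in $(s,t)$ are slow, then $G(t)\ge ce^{\epsilon(t-s)/2}G(s)$.** On $[s,t]$ we have $\rho(u)>1+\epsilon$, since no point is $\epsilon$-stable. We also have $\|\dot u\|\le2c_1\epsilon$. Let $\phi(r)$ be the Perron vector of $A(r)$ of norm one. For $r'\in[r,r+1]\subseteq[s,t]$, Lemma A.2(c) gives
$$A(r')\phi(r)\ge(1+\epsilon-Cc_1\epsilon)\phi(r),\qquad\phi(r)\ge(1-Cc_1\epsilon)\phi(r+1).$$
For small $c_1$ it follows that $\Phi(r+1,r)\phi(r)\ge e^{\epsilon/2}\phi(r+1)$. Iterate, starting from $v(s)\ge cG(s)\phi(s)$. The last fractional interval costs a constant factor.

**Step 2: if $s$ is fast and $\operatorname{osc}q(s)\le\|q(s)\|/2$, then $T-s\le C/\epsilon$.** Put $q_0=\|q(s)\|$. All entries of $q(s)$ have the same sign. We treat the case where they lie in $[q_0/2,q_0]$, the other being symmetric. Let $[s,t^*]\subseteq[s,T]$ be the maximal interval on which they stay in $[q_0/4,2q_0]$. On this interval
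$$cq_0G\le w_i\le2q_0G\quad\text{for all }i.$$
Thus $q_0G\ge c_1\epsilon/2$ at fast times. At a slow time, Step 1 applied from the last fast time gives $q_0G\ge c\epsilon$. So throughout $[s,t^*]$ we have $w_i\ge c\epsilon$ and $\dot u_i\ge c\epsilon/2$. Since $u_i\in[0,1]$, this forces $t^*-s\le C/\epsilon$.

The integral in (5) over $[s,t^*]$ is therefore at most $C\xi q_0/\epsilon^2=o(q_0)$. The entries of $q(t^*)$ lie strictly inside $[q_0/4,2q_0]$, so $t^*=T$.

**Step 3: the remaining fast times.** Let $L_0=\kappa^{-1}\log(1/\xi)$. Suppose $t\ge L_0$ is fast and $\operatorname{osc}q(t)>\|q(t)\|/2$. Use (5) and (6) with $s=t-L_0$, together with $\|w\|\le1$:
$$\frac{c_1\epsilon}{2G(t)}\le\operatorname{osc}q(t)\le\frac{C\xi}{\min_{[t-L_0,t]}G}.$$
Hence $G(t)\ge n^{a/2}G(r)$ for some $r\in[t-L_0,t]$.

**Conclusion.** Let $L_1=2\epsilon^{-1}\log n$ and $N=\lceil5/a\rceil$. Choose $C_1$ so that $T/4\ge N(L_0+L_1)$. By Step 2, every fast time in $[L_0,3T/4]$ falls under Step 3.

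Take $t\in[T/2,3T/4]$. If $[t-L_1,t]$ contains no fast time, Step 1 gives $G(t)\ge cnG(t-L_1)$. Otherwise apply Step 3 at its last fast time, and Step 1 from there to $t$. In both cases $G(t)\ge n^{a/4}G(r)$ for some $r\in[t-L_0-L_1,t]$. Applying this $N$ times, backward from $3T/4$, proves the lemma. □

*Proof of Lemma 4.4.* Put $h=n^{-3/4}$. Let $X'$ be the process with update functions $f_i+h$, started at $X(0)$ and monotonically coupled to $X$. Define $U'$ and $u'$ accordingly, and set
$$D=X'-X\in\{0,1\}^n,\qquad Z=WD,\qquad p=f(U')+h\mathbf1-f(U)\ge0.$$
When the clock of $j$ rings, $D_j$ is replaced by a Bernoulli$(p_j)$ variable.

**Step 1: the copies remain close.** The relative entropy of Bernoulli$(y+h)$ with respect to Bernoulli$(y)$ is at most $h^2/(y(1-y))$. There are $nT$ updates in expectation. By the chain rule and Pinsker's inequality, the laws of the two paths on $[0,T]$ are within $Ch\sqrt{nT}$ in total variation. Therefore
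$$\mathbb E\langle Z(t)\rangle=\mathbb E\langle U'(t)\rangle-\mathbb E\langle U(t)\rangle\le Cn^{-1/4}\sqrt T.$$
Since $Z\ge0$, Markov's inequality gives $\int_0^T\langle Z\rangle\le\xi$, except with probability $CT^{3/2}n^{a-1/4}$.

Assume this bound, and assume $\mathcal E(T)$ for both processes. Then $z=u'-u\ge0$ satisfies $z(0)=0$, $\|z-Z\|\le2\xi$, and $\dot z=Wp-z\le KWz-z+C\xi\mathbf1$. Lemma A.1 gives $\|Z\|\le C\xi$ on $[0,T]$. By the mean value theorem and regularity, with $A(t)=A(u(t))$,
$$Wp\ge(1-C\xi)AZ+h\mathbf1.\tag{7}$$

**Step 2: the difference dominates a linear equation.** On a sparse network the entries of $Z$ are not concentrated, so we first average over $K$ generations. Put
$$c_0=\frac a{2(K+1)^2},\qquad L=c_0\log n,\qquad\eta=e^{-L/K},$$
$$(\mathcal Ay)(t)=\int_{t-L}^te^{-(t-s)}A(s)y(s)\,ds,\qquad Y=\mathcal A^KZ.$$
We claim that, outside a further event of probability $e^{-n^c}$,
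$$Y(t)\ge(1-C\eta)(\mathcal AY)(t)+ch\mathbf1\qquad\text{for }(K+1)L\le t\le T.\tag{8}$$

Fix $t$ and $i$, and let $t_0=t-(K+1)L$. Let $\hat u$ solve (ODE) with $\hat u(t_0)=u(t_0)$, and define $\hat A$ and $\hat{\mathcal A}$ from $\hat u$. On $\mathcal E(T)$, Gronwall's inequality gives $\|\hat u-u\|\le\sqrt\xi$ on $[t_0,t]$. Hence $\hat A=(1+O(\eta))A$ entrywise there.

Define weights $\omega(s)\in\mathbb R^n$ by
$$(\hat{\mathcal A}^KWy)_i(t)=\int_{t_0}^t\omega(s)\cdot y(s)\,ds\quad\text{for all }y.$$
They are determined at time $t_0$, vanish for $s<t_0+L$, and satisfy $0\le\omega_j\le C(W^{K+1})_{ij}\le C/n$. Let $\psi(r)=\int_r^te^{-(1+\xi)(s-r)}\omega(s)\,ds$. Then $0\le\psi_j\le C/n$, $\psi(t)=0$, and $\dot\psi=(1+\xi)\psi-\omega$. The drift of $D$ is $p-D$, so integrating $d(\psi\cdot D)$ over $[t_0,t]$ gives
$$\int\omega\cdot D\ \ge\ \int\psi\cdot(p+\xi D)+M.$$
Here $M$ is the terminal value of a martingale with jumps at most $C/n$ and predictable quadratic variation at most $(C/n)\int\psi\cdot(p+D)$.

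Apply (4) to the negative of this martingale, with $\lambda=\xi n/C$ and $r=\xi h$. Except with probability $\exp(-c\xi^2hn)$,
$$\int\omega\cdot D\ \ge\ (1-\xi)\int\psi\cdot p-\xi h\ \ge\ (1-\eta)\int\omega\cdot\bar p-\xi h,$$
where $\bar p(s)=\int_{s-L}^se^{-(s-r)}p(r)\,dr$. The second inequality uses Fubini's theorem and $\xi L=o(\eta)$. In other words,
$$(\hat{\mathcal A}^KZ)_i(t)\ge(1-\eta)(\hat{\mathcal A}^KW\bar p)_i(t)-\xi h.$$
By (7), $W\bar p\ge(1-C\xi)\mathcal AZ+\frac h2\mathbf1$. Replace $\hat{\mathcal A}$ by $\mathcal A$ and use $\mathcal A\mathbf1\ge\mathbf1/(2K)$. This gives (8) for the chosen $i$ and $t$.

Take a union bound over $i$ and a grid of times of mesh $1/n$. Both $Y$ and $\mathcal AY$ are $C$-Lipschitz in $t$, and $1/n=o(h)$. So (8) holds at all times, with a smaller $c$.

**Step 3: comparison.** We have $v(t)=e^{-L}v(t-L)+(\mathcal Av)(t)$, so Lemma A.2(b) gives $\mathcal Av\ge(1-C\eta)v$. Let $y(t)=e^{-\sqrt\eta\,t}v(t)$. In the integral defining $\mathcal Ay$, bound $e^{\sqrt\eta(t-s)}$ below by $1+\sqrt\eta$ for $s\in[t-2,t-1]$, and by $1$ elsewhere. This yields $\mathcal Ay\ge(1-C\eta+c\sqrt\eta)y$. Hence $(1-C\eta)\mathcal Ay\ge y$ for large $n$.

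Fix $s\ge\log n\ge(K+2)L$. On $[s-L,s]$ we have $Y\ge ch\mathbf1$ and $\|y\|\le Ce^L\|y(s)\|$. So $Y>\lambda y$ there, where $\lambda=c'he^{-L}/\|y(s)\|$ and $c'$ is small. At a first later time with $Y_i=\lambda y_i$, inequality (8) would give $Y_i\ge\lambda y_i+ch$, which is impossible. Thus for $s\le t\le T$,
$$C\ge\|Y(t)\|\ge c'he^{-L}e^{-\sqrt\eta\,T}\,G(t)/G(s).$$
Take $b_0=c_0/(2K)$, so that $\sqrt\eta\,T\le1$. Then $G(t)/G(s)\le Cn^{3/4+c_0}\le n$. The failure probabilities sum to less than $n^{-b_0}$. □

## C Proofs for Section 6

*Proof of Lemma 6.3.* Let $T=2\log n/(1-\beta)$. On $\mathcal E(T)$ we have $\dot u_i\le\beta(\|u\|+\xi)-u_i$ as long as $\|u\|\le3\theta/2$. So $\|u\|\le\theta$ and $\|U\|\le2\theta$ on $[0,T]$.

Let $\pi$ be the stationary distribution of $W$. Definition 3.1 gives $\pi_j\ge1/(K^2n)$. While $\|U\|\le2\theta$, the drift of $\pi\cdot X$ is $\pi\cdot(f(U)-X)\le-(1-\beta)\pi\cdot X$. Hence $\Pr[X(T)\ne\mathbf0,\ \mathcal E(T)]\le K^2ne^{-(1-\beta)T}=o(1)$. Exchanging the colors gives the second statement. □

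*Proof of Lemma 6.4.* It suffices to find $t_1,\theta_1$ such that every exact solution with $\|u\|\ge\theta/4$ on $[0,t_1]$ has $u(t_1)\ge3\theta_1\mathbf1$. The lemma then follows by exchanging colors and applying Gronwall's inequality on windows of length $t_1$, with $\delta_1$ small.

Since $\dot u\le KWu-u$, Lemma A.1 at a large constant time $t_0$ shows that $\langle u(s)\rangle\ge c$ for some $s\le t_0$. Since $\dot u\ge-u$, also $\langle u(t_0)\rangle\ge c$. By Definition 3.1, for each $i$ there is $m\le K$ with $(W^mu(t_0))_i\ge c$.

Suppose $(W^mu(t))_i\ge r$ with $m\ge1$. This weighted average stays above $r/3$ on $[t,t+1]$, so $(W^mf(u))_i\ge\frac r6f(\frac r6)$ there. From $\frac d{dt}W^{m-1}u=W^mf(u)-W^{m-1}u$ we get $(W^{m-1}u(t+1))_i\ge\frac r{12}f(\frac r6)$. After $m$ repetitions $u_i\ge c$. A positive constant lower bound persists until $t_1=t_0+K$, because $\dot u\ge-u$. □

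*Proof of Theorem 6.2, parts 2 and 3.* From a balanced configuration, all agents of one color must update before consensus. This gives the bound $cn\log n$. For the rest of part 2 we may assume that $\mu$ is below a small constant.

Let $u^*$ attain the margin in part 2, and let it be the given zero in part 3. The constant path at $u^*$ is a $\delta_1$-pseudo-orbit, so $u^*\in[2\theta_1,1-2\theta_1]^n$ by Lemma 6.4. By Lemma A.2(c) with a larger $K$, the Perron vector $\phi$ of $A(u^*)$ satisfies $c\mathbf1\le\phi\le\mathbf1$.

Draw the $X_j(0)$ independently with means $f(u_j^*)$. Let $w=\max W_{ij}$, and fix a tolerance $\zeta\le1$. By Hoeffding's inequality and Lemma 4.1, except with probability $CnTe^{-c\zeta^2/w}$ we have $\|U(0)-Wf(u^*)\|\le\zeta$ and $\|U-u\|\le\zeta$ on $[0,T]$. Then $r=\|(u-u^*)/\phi\|$ satisfies
$$r(0)\le C(\|F(u^*)\|+\zeta),\qquad\dot r\le(\rho(u^*)-1)r+C\big(r^2+\|F(u^*)\|+\zeta\big).$$
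There is no consensus while $r+\zeta<\theta_1$.

For part 2, take $\zeta=\xi$, $T=n$ and $\epsilon=\mu+\xi$. We have $r(0)\le\sqrt\epsilon/2$, and $\dot r\le C\epsilon$ while $r\le\sqrt\epsilon$. So with probability $1-o(1)$ consensus takes time at least $c/\sqrt\epsilon$. We may take $b\le a$.

For part 3, fix a constant $r_0\le\min\{\delta/(2C),\theta_1/2\}$, and then a constant $\zeta$ much smaller than $\delta r_0$. Then $r(0)<r_0$, and $r$ cannot cross $r_0$. Take $T=\exp(c_\delta/w)$ with $c_\delta$ small. The failure probability is $o(1)$ because $1/w\ge n^{1/K}$. □

## D Proofs for Section 7

The use of analyticity to exclude ordered arcs of fixed points is a known device in monotone dynamics [9].

*Proof of Lemma 7.2.* The set of neutral points is compact, because $\rho$ is continuous and is less than $1$ at $\mathbf0$ and $\mathbf1$. Its subset $B$ of points that are not isolated among the fixed points is also compact.

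Suppose $z\in B$ maximizes $\langle z\rangle$. The zeros of the analytic function $g$ accumulate at $0$, so $g\equiv0$. Differentiating (2) gives $\nabla H(\gamma(s))\gamma'(s)=0$ with $\gamma'(s)>0$. Thus $\rho(\gamma(s))=1$ and $\gamma(s)\in B$ for small $s>0$, contradicting maximality.

So $B$ is empty. Every neutral point is isolated and has $g\not\equiv0$, and by compactness there are finitely many. □

*Proof of Lemma 7.5.* The chain $\bar X$ jumps by $e_k/n_k$ at rate $n_k(1-x_k)f((Px)_k)$, and by $-e_k/n_k$ at rate $n_kx_k(1-f((Px)_k))$. Near $z$ all these rates are $\Theta(n)$. Write $\mathcal L$ for the generator and $\dot\chi=\nabla\chi\cdot H$. For each fixed $\mathcal C^2$ function $\chi$,
$$\mathcal L\chi=\dot\chi+O(1/n).\tag{9}$$

**Coordinates.** Let $\ell(s)$ be the left Perron vector of $\nabla H(\gamma(s))+I$, with $\ell(s)\cdot\phi=1$. Near $z$, the equation $\ell(s)\cdot(x-\gamma(s))=0$ defines an analytic function $s=s(x)$. Put $y=x-\gamma(s)$. Implicit differentiation gives $\nabla s=\kappa(x)\ell(s)$, for a scalar $\kappa(x)\to1$ as $x\to z$. Also
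$$H(x)=g(s)\phi+\nabla H(\gamma(s))y+O(\|y\|^2).$$
The vector $\ell(s)$ annihilates the middle term, since it is a left eigenvector and $\ell(s)\cdot y=0$. Therefore
$$\dot s=\kappa(x)g(s)+O(\|y\|^2).\tag{10}$$

By the Perron–Frobenius theorem, all eigenvalues of $J=\nabla H(z)-\phi\ell^\top$ have negative real part. Since $\ell\cdot y=(\ell-\ell(s))\cdot y=o(\|y\|)$ as $x\to z$,
$$\dot y=H-\gamma'(s)\dot s=Jy+o(\|y\|)+O(|g(s)|).$$
Lyapunov's theorem gives a positive definite quadratic form $Q=Q(y)$ such that, near $z$,
$$\dot Q\le-\|y\|^2+Cg(s)^2.\tag{11}$$
Put $\sigma=n^{-1/(m+1)}$, so that $\tau=\sigma^{1-m}=n\sigma^2$.

**Part (b).** Let $V=s^2+Q$. Where $V\le\sigma^2$, equations (9)–(11) give $\mathcal LV\le C\sigma^{m+1}+C/n\le C/n$. Initially $V=O(n^{-2})$. So $V$ reaches $\sigma^2$ by time $c\tau$ with probability at most $1/2$, if $c$ is small.

**Part (a).** Exchanging the colors replaces $s$ by $-s$ and $g(s)$ by $-g(-s)$. We may therefore assume that $g_m>0$ and, if $m$ is odd, that the initial state has $s\ge0$. We show that the chain reaches $\{x\ge\gamma(\delta)\}$.

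Let $S=s+MQ$ for a large constant $M$. By (10) and (11), $\dot S\ge(1+o(1))g(s)+\|y\|^2$ as $x\to z$. Since $g'(0)=0$, we have $g(s)-g(S)=o(\|y\|^2)$. Thus, near $z$,
$$\dot S\ge\lambda(x)S^m,\qquad g_m/2\le\lambda(x)\le2g_m.\tag{12}$$
For small $\delta$, let $R$ be the neighborhood $\{|S|<2\delta,\ Q<\delta^3\}$ of $z$. We start with $|S|\le\delta$ and $Q\le\delta^3/2$. If $m$ is odd we also have $S\ge0$.

For a constant $B$ chosen below, let
$$\Psi(r)=\int_0^r\big(1+(t-B)^2\big)^{-m/2}dt.$$
This function is increasing and bounded, with bounded derivatives. The jumps of $S$ are $O(1/n)$, and its variance rate is $\Theta(1/n)$ because $\nabla S(z)=\ell\ne0$. By Taylor's theorem, (9) and (12), on $R$ we have, with $r=S/\sigma$,
$$\tau\,\mathcal L[\Psi(S/\sigma)]\ge\lambda(x)r^m\Psi'(r)+\alpha(x)\Psi''(r)-O\big(\sigma+(n\sigma)^{-1}\big),\qquad c\le\alpha(x)\le C.\tag{13}$$

Note that $|\Psi''|\le\frac m2\Psi'$, that $\Psi''>0$ on $(-\infty,B)$, and that $|r|^m\Psi'(r)\to1$ as $|r|\to\infty$. Choose $B$ so large that $\lambda(x)(B/2)^m\ge m\alpha(x)$. The sum of the first two terms on the right of (13) is then at least a positive constant on each of the following ranges.

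- For $r\ge B/2$, it is at least $\frac12\lambda r^m\Psi'$.
- For $0\le r\le B/2$, it is at least $\alpha\Psi''$. By continuity a positive bound extends to $[-r_0,0]$ for a constant $r_0>0$.
- For $r\le-r_0$ and $m$ even, it is at least $\lambda r^m\Psi'$.

Let $T$ be the first time that the chain leaves $R$ or, if $m$ is odd, that $S\le-r_0\sigma$. Before $T$ we have $\mathcal L[\Psi(S/\sigma)]\ge c/\tau$. Dynkin's formula gives $\mathbb ET\le C\tau=o(n)$.

It remains to locate the exit. Let $\chi=(Q-\delta^3/2)_+^3$. Where $\chi>0$ in $R$, inequality (11) gives $\dot Q\le-c\delta^3+C\delta^4<0$. So $\mathcal L\chi\le C/n$ on $R$, and
$$\Pr[Q(T)\ge\delta^3]\le C_\delta\,\mathbb ET/n=o(1).$$
If $m$ is even, then $\dot S\ge0$ by (12). The same argument with $\chi=(-S-\delta)_+^3$ shows that $\Pr[S(T)\le-2\delta]=o(1)$. If $m$ is odd, then $\mathbb E\Psi(S(T)/\sigma)\ge0$, while $\Psi(-r_0)<0$ and $\Psi$ is bounded. Hence $\Pr[S(T)>-r_0\sigma]\ge c$.

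In both cases, with probability at least a positive constant, $S(T)\ge2\delta$ and $Q(T)<\delta^3$. By Markov's inequality we may also require $T\le C\tau$. On this event $s\ge3\delta/2$ and $\|y\|=O(\delta^{3/2})$ at time $T$. Since $\gamma'\ge\phi/2$ near $0$, we conclude that $\bar X(T)=\gamma(s)+y\ge\gamma(\delta)$. □
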